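# On the limit of multiple testing under the linearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Xing test the predictors of a regression by sliced inverse regression (SIR), under the linearity and coverage conditions, and propose extensions to methods that see more than SIR. We ask when any procedure can see more without assuming more. Suppose the false discovery rate must be controlled over sub-Gaussian laws that have identity covariance, satisfy both conditions, and have at most $m\le p$ relevant predictors. Put $m_*=m\wedge\sqrt p$ and $\Psi=m_*\log(1+p/m_*^2)$. Let the data come from a fixed nondegenerate regression on $k\le m/4$ predictors with a nonzero SIR signal, padded with independent Gaussian predictors. If $n\ll\Psi$, every such procedure must treat the relevant predictors that SIR misses as nulls. The order of this threshold is sharp. If $n\gg\Psi$, a procedure that needs neither coverage nor a known covariance controls the familywise error and finds every predictor reached by iterating the inverse regression. Without a sparsity bound, the transition is at $p\asymp n^2$. In a two-class Gaussian model, the smallest testable interaction has order $n^{-1/2}+\Psi/n$.

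## 1. Introduction

Let $y$ be a real response and $x\in\mathbb R^p$ a centered predictor. The central subspace $\mathcal S_{y|x}$ is the smallest subspace $S$ for which
$$y\perp\!\!\!\perp x\mid \Pi_Sx, \tag{1}$$
where $\Pi_S$ is the orthogonal projection. The coordinates involved in $\mathcal S_{y|x}$ form the Markov blanket $\mathcal{MB}$. Model-free variable selection tests
$$\mathcal H_j:\ j\notin\mathcal{MB},\qquad j=1,\dots,p. \tag{2}$$
Inverse regression [15] rests on the *linearity condition*, that $E(x\mid\Pi_{\mathcal S_{y|x}}x)$ is linear. This places the SIR directions inside $\mathcal S_{y|x}$. The *coverage condition* adds that they span it.

Cook [7] developed SIR tests of (2) in fixed dimension. Zhao and Xing [21] and Han, Guo and Zou [11] combined SIR with data splitting to control the false discovery rate (FDR). The MTA procedure of [21] uses an angular balanced statistic, the inner product of two independent estimates of a row of the SIR coefficient matrix. Its theory requires $p^3\ll n$ and no minimum signal strength. That paper closes by proposing extensions to sliced average variance estimation, principal Hessian directions and neural networks.

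The attraction of these extensions is that SIR misses some relevant predictors, such as those acting only through an interaction [13]. There is reason to hope that linearity suffices to find them. Cook and Li [8] showed that a direction already found can generate further ones under linearity alone. Similar iterations govern efficient learning of Gaussian multi-index models [9, 19].

Two kinds of lower bound bear on the question. First, conditional independence cannot be tested without assumptions [14, 18]. Those results do not cover the linearity class, in which SIR does give valid tests with power. Second, inference on a coefficient of a sparse linear model has an extra cost when the covariance is unknown [2, 3]. That cost disappears when the covariance is known.

We show that the answer depends on
$$\Psi=m_*\log(1+p/m_*^2),\qquad m_*=m\wedge\sqrt p, \tag{3}$$
where $m$ bounds the Markov blankets over which validity is required. This is the familiar rate of sparse signal detection [1, 6]. It has order $m\log p$ for $m\le p^{1/2-\epsilon}$ and order $\sqrt p$ for $m\ge\sqrt p$.

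Take a fixed regression satisfying Assumption 2 below and add independent Gaussian predictors. If $n\ll\Psi$, no procedure that is valid under linearity and coverage can go beyond the predictors seen by SIR, except by spending its allowance of false discoveries (Theorem 1). This holds with known covariance and unlimited computation. If $n\gg\Psi$, the iteration can be run with finite-sample error control (Theorem 2). To our knowledge this transition is new. The main step is a construction that leaves the joint law of the original regression unchanged and makes every predictor missed by SIR redundant.

Section 2 gives the lower bound and Section 3 the matching procedure. Section 4 finds the exact separation rate in an example. Section 5 concludes, and the proofs are in the appendix.

### Notation

We write $\Sigma=\operatorname{Cov}(x)$, $\Omega=\Sigma^{-1}$ and $\|a\|_\Sigma^2=a^T\Sigma a$. The norm $\|\cdot\|$ is Euclidean, and $a_J$ is the restriction of $a$ to the coordinates $J$. For a subspace $S$, $\operatorname{supp}S$ is the set of coordinates on which some vector of $S$ is nonzero, so $\mathcal{MB}=\operatorname{supp}\mathcal S_{y|x}$. A procedure maps $n$ independent observations to a possibly randomized rejection set $R$. Its FDR is $E\{|R\setminus\mathcal{MB}|/(|R|\vee1)\}$. Constants $c,C$ may change from line to line. Standard facts on the $\psi_1$ and $\psi_2$ norms, including Bernstein's inequality, are taken from [20, Chapter 2].

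## 2. A Lower Bound for All Procedures

Fix a partition of the line into intervals $\mathcal P_1,\dots,\mathcal P_H$. As in [21], let $\mathbf B$ be the $p\times H$ matrix with columns $\Omega E\{x\mathbb 1(y\in\mathcal P_h)\}$. Let $S_1$ be the column space of $\Omega\operatorname{Cov}\{E(x\mid y)\}$. Then $A_1=\operatorname{supp}S_1$ is the set of predictors that SIR can see with some slicing. Fix also constants $K,\kappa\ge1$ and $b>0$.

**Assumption 1.** $Ex=0$, $\lambda_{\min}(\Sigma)\ge1/\kappa$, and $E\exp\{(a^Tx)^2/K^2\}\le2$ for every unit vector $a$.

**Definition 1.** The class $\mathcal G_m$ consists of the laws satisfying Assumption 1 for which the central subspace exists, the linearity condition holds, and $|\mathcal{MB}|\le m$. The subclass $\mathcal L_m$ also satisfies:

- (L1) $\Sigma=I$.
- (L2) $P(y\in\mathcal P_h)\ge b$ and $\operatorname{Cov}\{x\mathbb 1(y\in\mathcal P_h)\}\succeq bI$ for all $h$.
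- (L3) $\operatorname{col}(\mathbf B)=\mathcal S_{y|x}$, and the nonzero singular values of $\mathbf B$ are at least $b$.

Laws in $\mathcal L_m$ meet the tail and eigenvalue assumptions of [21] with the sparsest possible precision matrix. Condition (L2) is the distinguishable partition of that paper, and (L3) is coverage with a fixed margin. We prove the lower bound for the small class $\mathcal L_m$ and the upper bound for the large class $\mathcal G_m$. Taking $m=p$ removes the sparsity bound.

Power is evaluated at the following laws, for which coverage may fail.

**Assumption 2.** The pair $(w,y)\in\mathbb R^k\times\mathbb R$ has a fixed law, and:

- (a) $w$ is centered and sub-Gaussian with identity covariance.
- (b) Every slice has positive probability. The vectors $E\{w\mathbb 1(y\in\mathcal P_h)\}$ span the column space of $\operatorname{Cov}\{E(w\mid y)\}$, which is nonzero.
- (c) $E\log^+(1/\lambda_y)<\infty$, where $\lambda_y=\lambda_{\min}\{\operatorname{Cov}(w\mid y)\}$.

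Let $P_p$ be the law of $(x,y)$ when $x$ consists of $w$ and $p-k$ independent standard Gaussian coordinates, independent of $(w,y)$.

Condition (c) only prevents $y$ from determining a direction of $w$ too precisely. It holds when $w$ is Gaussian and $y$ is a square-integrable function of $w$ plus independent Gaussian noise, because the conditional entropy of $w$ is then finite.

**Theorem 1.** *Under Assumption 2 there are positive constants $K_*,b_*,C$, depending only on the law of $(w,y)$ and the partition, with the following property. Let $K\ge K_*$, $b\le b_*$ and $4k\le m\le p$. If a procedure $R$ has FDR at most $q$ under every law in $\mathcal L_m$, then*
$$E_{P_p}\frac{|R\setminus A_1|}{|R|\vee1}\le q+C\Big(\frac n\Psi\Big)^{1/4}. \tag{4}$$
*In particular, $P_p(R\not\subseteq A_1)\le(|A_1|+1)\{q+C(n/\Psi)^{1/4}\}$.*

The left side of (4) is the FDR computed as if every predictor outside $A_1$ were null.

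**Remark 1.** Let $k\ge2$, $w\sim N(0,I_k)$ and $y\in\{-1,1\}$, with one slice for each class and
$$E(y\mid w)=\tfrac12\sin w_1\Big(1+\frac1k\sum_{j=2}^k\sin w_j\Big). \tag{5}$$
All $k$ predictors are relevant, but $A_1=\{1\}$. If $n\ll\Psi$, a valid procedure reports any other predictor with probability at most $2q+o(1)$. Yet the averages of $yx_j\sin x_1$ separate predictors $2,\dots,k$ from the noise as soon as $n\gg\log p$. These predictors are easy to locate. What the data cannot exclude is that they are redundant given many weak predictors.

**Remark 2.** For a binary response, Theorem 1 remains true when $\mathcal L_m$ is reduced to its linear threshold models $y=\operatorname{sign}(\beta^Tx-u_0)$; see the end of its proof. The obstruction therefore does not come from irregular link functions.

**Remark 3.** The set $A_1$ is attainable. On $\mathcal L_m$, with probability at least $1-q$, all sample means of $x_j\mathbb 1(y\in\mathcal P_h)$ are within $CK\sqrt{\log(2pH/q)/n}$ of $\mathbf B_{jh}$. Rejecting above this threshold controls the familywise error. Under $P_p$, it finds all of $A_1$ with probability tending to one if $\log p=o(n)$.

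## 3. Multiple Testing using Certified Inverse Regression (MTC)

For a subspace $S$, define
$$\mathcal T(S)=\operatorname{span}\big\{\Omega E[x\,\phi(\Pi_Sx,y)]:\ \phi\text{ bounded and measurable}\big\}.$$
This map is monotone. It satisfies $S\subseteq\mathcal T(S)$, as one sees by truncating linear functions. Moreover $S_1=\mathcal T(\{0\})$. The subspaces $S_{l+1}=\mathcal T(S_l)$ increase to a limit $S_\infty$, and we put $A_\infty=\operatorname{supp}S_\infty$. This is the iteration studied for Gaussian designs in [9, 19]. In example (5), $E(yw_j\sin w_1)>0$ for $j\ge2$, so $A_\infty=\{1,\dots,k\}$.

To avoid knowing the link, we use Fourier transformations, an idea brought to dimension reduction in [22]. Fix a sequence
$$\phi_l(u_1,\dots,u_{l-1},y)=\sin\Big(\sum_{i<l}a_{li}u_i+c_ly+\vartheta_l\Big),\qquad l=1,2,\dots$$
Choose it so that every combination of a finitely supported rational sequence $a$, a rational $c$ and a phase $\vartheta\in\{0,\pi/2\}$ occurs. Write $\phi_l[\beta]=\phi_l(\beta_1^Tx,\dots,\beta_{l-1}^Tx,y)$ and define recursively
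$$\beta_l=\Omega E(x\,\phi_l[\beta]). \tag{6}$$

**Lemma 1.** *Under Assumption 1, $\|\beta_l\|\le\sqrt\kappa$ and the vectors $\beta_l$ span $S_\infty$. Under the linearity condition, $S_\infty\subseteq\mathcal S_{y|x}$.*

An estimate of $\beta_l$ need not lie near the central subspace, since it may omit many weak predictors. We must certify its accuracy before relying on it. Following the residual-based confidence sets of [17], we bound the mean of a residual vector. Our statistic is a screened sum of angular balanced statistics.

Let $\xi\in\mathbb R^p$ have mean $r$, with $\|a^T\xi\|_{\psi_1}\le\nu$ for all unit $a$. Let $\bar\xi^1,\bar\xi^2,\bar\xi^3$ be the means of three independent samples of size $\lfloor n/4\rfloor$. Put $\tau=C_1\sqrt{\Psi/(mn)}$ if $m<\sqrt p$, and $\tau=0$ otherwise. Define
$$\mathcal I=\{j:|\bar\xi^1_j|\ge\tau\},\quad W=\sum_{j\in\mathcal I}\bar\xi^2_j\bar\xi^3_j,\quad \hat\rho^2=C_2\Big(W_++\frac{\sqrt{|\mathcal I|}+\Psi}{n}\Big). \tag{7}$$

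**Lemma 2.** *There are $C_1,C_2,C$, depending only on $\nu$, such that for $n\ge4$:*

- *(a) For every fixed $J$ with $|J|\le2m$ and every $\alpha\in(0,1)$, $P(\|r_J\|^2>\hat\rho^2/\alpha)\le\alpha$.*
- *(b) If $\Psi\le n$, then $E\hat\rho^2\le C(\|r\|^2+\Psi/n)$.*

---

**Algorithm 1 (MTC).** The inputs are the data and $q,m,K,\kappa$.

1. Split the sample into parts $\mathcal D_0,\dots,\mathcal D_3$ of size $\lfloor n/4\rfloor$. Let $\hat E$ denote the average over $\mathcal D_0$, and put $\lambda_l=\{\log(2p)/n\}^{1/(2l+2)}$.
2. For $l=1,\dots,n$, let $\tilde\beta_l$ be a Dantzig selector [5], that is, a minimizer of $\|a\|_1$ subject to
$$\big\|\hat E\{x(\phi_l[\tilde\beta]-a^Tx)\}\big\|_\infty\le\lambda_l.$$
Let $\hat\beta_l$ be a nearest point to $\tilde\beta_l$ in $\{a:\|a\|_0\le m,\ \|a\|\le\sqrt\kappa\}$.
3. Compute $\hat\rho_l$ by (7) from $\mathcal D_1,\mathcal D_2,\mathcal D_3$, with $\xi=x(\phi_l[\hat\beta]-\hat\beta_l^Tx)$ and $\nu=K(2+K\sqrt\kappa)$.
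4. Set $T_l=\kappa\sqrt{2^l/q}\,\hat\rho_l+\sum_{i<l}|a_{li}|T_i$.
5. Reject $\mathcal H_j$ if $|\hat\beta_{lj}|>T_l$ for some $l\le n$.

---

**Theorem 2.** *(a) For all $n\ge4$ and $1\le m\le p$, MTC satisfies $P(R\not\subseteq\mathcal{MB})\le q$ under every law in $\mathcal G_m$. Its FDR is therefore at most $q$.*

*(b) Let $\Psi=o(n)$. Consider a sequence of laws satisfying Assumption 1 and $|A_\infty|\le k\le m$, with $k$ and $q$ fixed. For each fixed $l$ and $\epsilon>0$, with probability tending to one MTC rejects every $j$ with $|\beta_{lj}|\ge\epsilon$. In particular, if $P_p$ satisfies Assumption 1, then $P_p(A_\infty\subseteq R)\to1$.*

Thus, for every regression in Assumption 2 with $A_\infty\ne A_1$, the order $\Psi$ in Theorem 1 is exact. In example (5) with $m=p$, MTC finds all $k$ predictors if $p\ll n^2$. If $p\gg n^2$, every valid procedure is confined to the first one with probability at least $1-2q-o(1)$.

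## 4. The Exact Rate in a Two-Class Model

Weak signals are affected well before the transition. Let $y$ be uniform on $\{-1,1\}$, slice at zero, and let
$$w\mid y\sim N\left(\begin{pmatrix}y/2\\0\end{pmatrix},\begin{pmatrix}3/4&\mu y\\ \mu y&1\end{pmatrix}\right),\qquad0\le\mu\le\tfrac18.$$
Write $P_p^\mu$ for the padded law. The second predictor has the same marginal law in both classes, and it is relevant when $\mu>0$. A test of $\mathcal H_2$ has *level $q$* if it rejects with probability at most $q$ under every law in $\mathcal L_m$ with $2\notin\mathcal{MB}$.

**Theorem 3.** *Let $K$ and $1/b$ exceed suitable absolute constants. Let $q\in(0,1/3)$, $n\ge4$, $8\le m\le p$ and $\mu\le1/8$, and put*
$$\mu_*=n^{-1/2}+\Psi/n.$$
*There are $c,C>0$, depending only on $q$ and $K$, such that:*

- *(a) If $\mu\le c\mu_*$, every level-$q$ test has power at most $2q$ at $P_p^\mu$.*
- *(b) Some level-$q$ test has power at least $1-q$ at $P_p^\mu$ whenever $\mu\ge C\mu_*$.*

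By contrast, a difference between the class means of $x_2$ is testable over $\mathcal L_m$ at rate $n^{-1/2}$ for every $p$. With $m=p$, the interaction becomes harder than such a main effect once $p\gg n$.

## 5. Conclusion

For the padded regressions considered here, an extension of MTA that is valid under linearity and coverage can find predictors beyond the reach of SIR only if $n$ is at least of order $\Psi$. When $n\gg\Psi$, all of $A_\infty$ can be found.

The lower bound does not apply if validity is required only for elliptical designs, for a known design law as in [4], or under a constant conditional variance. It shows that some additional assumption is necessary when $n\ll\Psi$. We have not determined the constant at $n\asymp\Psi$. MTC is conservative, and it is meant to establish attainability.

## Appendix: Proofs

### A.1. Two lemmas

The first lemma turns a linear inverse mean into conditional independence. Hiding $y$ in a fine partition of the conditioning variable is the idea of Shah and Peters [18]; see also [14].

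**Lemma A.1.** *Let $Q$ satisfy Assumption 1 with constant $K_0$, (L1), and (L2) with constant $b_0$. Let $S=\operatorname{col}(\mathbf B)\ne\{0\}$ have orthonormal basis $\Gamma$, with $|\operatorname{supp}S|\le m$. Suppose the nonzero singular values of $\mathbf B$ are at least $b_0$, the vector $u=\Gamma^Tx$ has no atoms, and*
$$E(x\mid u,y)=\Gamma u. \tag{8}$$
*If $K\ge3K_0$ and $b\le b_0/2$, then every statistic $\varphi\in[0,1]$ of $n$ observations satisfies*
$$E_Q\varphi\le\sup\{E_{Q'}\varphi:\ Q'\in\mathcal L_m\text{ has central subspace }S\}.$$

*Proof.* Put $d=\dim S$. The columns of $\mathbf B$ sum to zero, so $d\le H-1$. Divide $\mathbb R^d$ into $M$ Borel cells of equal probability for $u$, and let $\iota(u)$ be the cell containing $u$. Let $F(u,\cdot)$ be the conditional quantile function of $y$ given $u$.

For independent uniform variables $\omega_1,\dots,\omega_M$, define $Q_\omega$ as follows. Draw $u$ as under $Q$, set $y=f_\omega(u):=F(u,\omega_{\iota(u)})$, and draw $x$ from $Q(\cdot\mid u,y)$. When $u_1,\dots,u_n$ fall in distinct cells, they use independent uniforms. Hence
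$$E_\omega Q_\omega=Q,\qquad \mathrm{TV}(E_\omega Q_\omega^n,Q^n)\le n^2/M.$$
For almost every $\omega$, (8) gives $E(x\mid u)=\Gamma u$ under $Q_\omega$. So $x$ is centered and its covariance satisfies $\Sigma_\omega\Gamma=\Gamma$.

For $g\in L^2(Q)$, the integral $E_{Q_\omega}g$ is a sum of independent contributions from the cells, with variance at most $E_Qg^2/M$. Thus it converges in probability to $E_Qg$ as $M\to\infty$. Apply this to the moments in (L1)–(L3). Apply it also to $\exp\{(a^Tx)^2/(2K_0^2)\}$, whose mean is at most $\sqrt2$, for $a$ in a finite $1/2$-net of the sphere. With probability tending to one, $Q_\omega$ then has sub-Gaussian constant at most $2\sqrt2K_0$.

Fix a small $\epsilon>0$ and put $\Sigma'=\{I-(1-\epsilon)\Sigma_\omega\}/\epsilon$. Then $\Sigma'\to I$ in probability and $\Sigma'\Gamma=\Gamma$. For $\epsilon'\in(0,\epsilon)$, define $Q'$ in two steps.

- Draw $x$ from $Q_\omega$ with probability $1-\epsilon$, and from $N(0,\Sigma')$ otherwise.
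- With probability $1-\epsilon'$, put $y=f_\omega(u)$. Otherwise put $y$ at a fixed point of $\mathcal P_h$ with probability $\Phi(u_h)/H$ for $h\le d$, and at a fixed point of $\mathcal P_H$ with the remaining probability. Here $\Phi$ is the normal distribution function.

Under $Q'$ the covariance is $I$, (1) holds for $S$, and $E(x\mid u)=\Gamma u$. The columns of its matrix $\mathbf B$ therefore lie in $S$. For small $\epsilon$, with probability tending to one, its moments are close enough to those of $Q$ to give (L2) and $d$ singular values of size at least $b$. Assumption 1 is preserved by mixing.

It remains to choose $\epsilon'$ so that $S$ is central. Let $\pi_h(x)=Q'(y\in\mathcal P_h\mid x)$ and $g_h=E_{N(0,I)}\{x\pi_h(x)\}\in S$. The determinant of $\Gamma^T(g_1,\dots,g_d)$ is a polynomial in $\epsilon'$ that is nonzero at $\epsilon'=1$. Choose $\epsilon'$ outside its roots. If (1) holds for another subspace $S'$, then $\pi_h$ is a function of $\Pi_{S'}x$ Lebesgue-almost everywhere, because $x$ has a nondegenerate Gaussian component. Hence every $g_h$ lies in $S'$, and $S\subseteq S'$.

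Thus $Q'\in\mathcal L_m$ has central subspace $S$, and $\mathrm{TV}(Q'^n,Q_\omega^n)\le2n\epsilon$. Let $M\to\infty$ and then $\epsilon\to0$. ∎

The second lemma combines a hidden direction, as in [10], with the sparse second-moment calculation of [1].

**Lemma A.2.** *Under $P$, let $z$ be an $N\times d$ standard Gaussian matrix independent of $(w,y)$. For a unit vector $v$, let $Q_v$ keep the law of $(w,y)$ and give $z$ the conditional density $f_{w,y}(z^Tv)$ relative to its law under $P$. Suppose there is $D=D(w,y)\ge0$ such that*
$$E_{g,g'}f_{w,y}(g)f_{w,y}(g')\le e^{\rho D}\qquad(0\le\rho\le1), \tag{9}$$
*where $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I_d$. Let $v$ equal $m_0^{-1/2}$ on a uniformly random set of $m_0\le N$ coordinates and zero elsewhere. Then*
$$\mathrm{TV}(E_vQ_v^n,P^n)\le2(nED/\Psi_0)^{1/3},\qquad\Psi_0=m_0\log(1+N/m_0^2).$$

*Proof.* Put $\epsilon=(nED/\Psi_0)^{2/3}$, and assume $\epsilon\le1$. By Markov's inequality, $\sum_iD_i\le\epsilon\Psi_0$ except with probability $\sqrt\epsilon$. Condition on values of $(w_i,y_i)_{i\le n}$ in this event.

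Two independent copies of $v$ have inner product $\ell/m_0$, where $\ell$ is hypergeometric. Its exponential moments are at most those of $\mathrm{Bin}(m_0,m_0/N)$ [12, Theorem 4]. By (9) and the inequality $(1+t)^\epsilon\le1+\epsilon t$, the conditional chi-square divergence satisfies
$$1+\chi^2\le Ee^{\epsilon\Psi_0\ell/m_0}\le E(1+\epsilon N/m_0^2)^\ell\le(1+\epsilon/m_0)^{m_0}\le e^\epsilon.$$
The conditional total variation is at most $\frac12\sqrt{e^\epsilon-1}\le\sqrt\epsilon$. ∎

### A.2. Proof of Theorem 1

Put $\theta(y)=E(w\mid y)$. Let $U$ be a $k\times d$ orthonormal basis of the column space of $\operatorname{Cov}\theta(y)$. The nonzero rows of $U$ are indexed by $A_1$.

*Step 1: spreading the inverse regression curve.* Put $\tilde w=w-\theta(y)$ and $M_y=E(\|\tilde w\|^3\mid y)$. Define
$$\check w=\tilde w\,\mathbb 1(\|\tilde w\|\le2M_y/\lambda_y),\quad G_y=E(\check w\check w^T\mid y),\quad\psi=G_y^{-1}\{\check w-E(\check w\mid y)\}.$$
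The truncation removes at most $\lambda_y/2$ of the conditional second moment, so $G_y\succeq(\lambda_y/2)I$. Therefore
$$E(\psi\mid y)=0,\qquad E(w\psi^T\mid y)=I,\qquad\|\psi\|\le8M_y/\lambda_y^2.$$
Let $c_y=(1+16M_y/\lambda_y^2)^{-1}$. Assumption 2 gives $E\log(1/c_y)<\infty$.

Given $(w,y)$, draw $\eta$ in the unit ball of $\mathbb R^d$ with density $1+c_y\psi^TU\eta$ relative to the uniform law. This density lies in $[1/2,3/2]$. Given $y$ alone, $\eta$ is uniform. By Bayes' formula, the same expression is the density of $w$ given $(y,\eta)$ relative to its law given $y$. Hence $\operatorname{Cov}(w\mid y,\eta)\succ0$ and
$$\bar w:=E(w\mid y,\eta)=\theta(y)+c_yU\eta\in\operatorname{col}(U).$$

*Step 2: a new index.* The matrix $\Lambda=\operatorname{Cov}(U^T\bar w)$ satisfies $0\prec\Lambda\prec I$. Define
$$u=\Lambda^{-1/2}U^T\bar w,\qquad t=(I-\Lambda)^{-1/2}(u-\Lambda^{1/2}U^Tw).$$
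We have $Euu^T=I$ and $Ewu^T=U\Lambda^{1/2}$. Direct multiplication gives $Ewt^T=0$ and $Ett^T=I$. The vector $(w,t)$ is centered and sub-Gaussian.

The pair $(u,y)$ is a function of $(y,\eta)$, and $\bar w=U\Lambda^{1/2}u$. It follows that
$$E(w\mid u,y)=U\Lambda^{1/2}u. \tag{10}$$
Consequently $E(t\mid u,y)$ is also linear in $u$.

Arrange $Nd$ of the padding coordinates as a matrix $z$. For $v$ as in Lemma A.2, obtain $Q_v$ from $P_p$ by replacing the component $z^Tv$ with $t$. Under $Q_v$, the vector $x$ has identity covariance and
$$u=\Lambda^{1/2}U^Tw+(I-\Lambda)^{1/2}z^Tv=\Gamma_v^Tx,$$
where $\Gamma_v$ has orthonormal columns. Its nonzero rows belong to $A_1$ and to $dm_0$ coordinates of $z$.

We check the hypotheses of Lemma A.1.

- By (10), $E(x\mid u,y)$ is linear in $u$. Since $Exu^T=\Gamma_v$, identity (8) holds.
- The columns of $\mathbf B$ are $\Gamma_v\Lambda^{-1/2}U^TE\{w\mathbb 1(y\in\mathcal P_h)\}$. They span $\operatorname{col}(\Gamma_v)$ by Assumption 2(b), and their singular values do not depend on $v$.
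- Given $y$, the vector $u$ has a density. Given $(y,\eta)$, it is fixed while $w$ has nonsingular covariance. So $(w,t)$ has nonsingular covariance given $y$. Now (L2) follows from $\operatorname{Cov}\{x\mathbb 1(y\in\mathcal P_h)\}\succeq E\{\mathbb 1(y\in\mathcal P_h)\operatorname{Cov}(x\mid y)\}$.

Up to a rotation, $x$ consists of $(w,t)$ and independent standard Gaussians. Hence $K_0$ and $b_0$ do not depend on $v,n,p$. Set $K_*=3K_0$ and $b_*=b_0/2$.

*Step 3: the index is hard to detect.* Given $(w,y)$, the Lebesgue density of $t$ is at most $Cc_y^{-d}$, and $\|t\|\le C(1+\|w\|+\|\theta(y)\|)$. Its density $f$ relative to $N(0,I_d)$ thus satisfies $\|f\|_\infty\le e^{D/2}$, where
$$D=C\{1+\log(1/c_y)+\|w\|^2+\|\theta(y)\|^2\},\qquad ED<\infty.$$
Gaussian hypercontractivity [16] states that $Ef(g)f(g')\le\|f\|_{1+\rho}^2$, with the norm taken under $N(0,I_d)$. Since $Ef(g)=1$, the right side is at most $\|f\|_\infty^{2\rho}$. This proves (9).

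*Step 4: the false discovery rate.* We may assume that $\Psi/n$ exceeds a large constant, since otherwise (4) is trivial. As $\Psi\le\sqrt p$, the dimension $p$ is then large. Put
$$L=\lfloor(\Psi/n)^{1/4}\rfloor,\qquad N=\lfloor(p-k)/(Ld)\rfloor,\qquad m_0=\lceil m_*/(2k)\rceil.$$
Then $m_0\le m_*\le p/(2kL)\le N$ and $k+dm_0\le m$. Concavity of the logarithm gives $\Psi_0\ge\Psi/(4k^2L)$.

Take disjoint sets $J_1,\dots,J_L$, each of $Nd$ padding coordinates, and let
$$\varphi_a=\frac{|R\setminus(A_1\cup J_a)|}{|R|\vee1}.$$
Carry out Step 2 inside $J_a$. The laws supplied by Lemma A.1 have $\mathcal{MB}\subseteq A_1\cup J_a$, so under them $\varphi_a$ is at most the false discovery proportion. Thus $E_{Q_v}\varphi_a\le q$ for every $v$, and Lemma A.2 gives
$$E_{P_p}\varphi_a\le q+C(Ln/\Psi)^{1/3}.$$
Because the sets $J_a$ are disjoint,
$$\frac{|R\setminus A_1|}{|R|\vee1}\le\frac1L\sum_{a=1}^L\varphi_a+\frac1L.$$
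This proves (4). On the event $R\not\subseteq A_1$, the left side is at least $1/(|A_1|+1)$, which gives the second claim. ∎

For Remark 2, a binary response has $d=1$ and distinct class means. Multiply $c_y$ by a small constant, so that the two conditional supports of $u$ are disjoint intervals. After a choice of sign for $U$, we have $y=\operatorname{sign}(u-u_0)$ under $Q_v$. Keep this link, and mix the law of $x$ with an arbitrarily small amount of $N(0,I)$. The Gaussian moment argument in Lemma A.1 shows that $\operatorname{col}(\Gamma_v)$ is then central. These laws lie in $\mathcal L_m$ and can replace those of Lemma A.1 in Step 4.

### A.3. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\|\beta_l\|_\Sigma^2=E(\beta_l^Tx\,\phi_l[\beta])\le\|\beta_l\|_\Sigma$, which gives the norm bound. By induction, $\beta_l\in S_l$.

Let $V$ be the span of all the $\beta_l$. It is spanned by some $\beta_1,\dots,\beta_L$. For $e\perp V$, consider the signed measure
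$$A\mapsto E\big[e^T\Omega x\,\mathbb 1\{(\beta_1^Tx,\dots,\beta_L^Tx,y)\in A\}\big].$$
By (6), its Fourier transform vanishes at all rational points, so the measure is zero. Thus $e\perp\mathcal T(V)$. This shows $\mathcal T(V)\subseteq V$, and monotonicity gives $S_\infty\subseteq V$.

If $\Gamma$ is a basis of $\mathcal S_{y|x}$, then (1) and linearity give
$$E(x\mid\Gamma^Tx,y)=\Sigma\Gamma(\Gamma^T\Sigma\Gamma)^{-1}\Gamma^Tx. \tag{11}$$
Hence $\mathcal T(\mathcal S_{y|x})\subseteq\mathcal S_{y|x}$, and so $S_\infty\subseteq\mathcal S_{y|x}$. ∎

*Proof of Lemma 2.* The covariance of $\xi$ has operator norm at most $C$. Therefore
$$E(W\mid\mathcal I)=\|r_{\mathcal I}\|^2,\qquad\operatorname{Var}(W\mid\mathcal I)\le C(\|r_{\mathcal I}\|^2/n+|\mathcal I|/n^2). \tag{12}$$
Note also that $\Psi\ge m_*\log2$.

(a) Apply Chebyshev's inequality and absorb the term linear in $\|r_{\mathcal I}\|$. With probability at least $1-\alpha/2$,
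$$\|r_{\mathcal I}\|^2\le2W+C(1+\sqrt{|\mathcal I|})/(n\alpha).$$
If $\tau=0$, then $J\subseteq\mathcal I$. Otherwise Markov's inequality gives, with probability at least $1-\alpha/2$,
$$\|r_{J\setminus\mathcal I}\|^2\le4m\tau^2+2\|(\bar\xi^1-r)_J\|^2\le C\Psi/(n\alpha).$$
Add the two bounds and take $C_2$ large.

(b) By (12), $E(W_+\mid\mathcal I)\le C\{\|r\|^2+(1+\sqrt{|\mathcal I|})/n\}$. If $\tau=0$, then $\sqrt{|\mathcal I|}=\sqrt p\le C\Psi$, and we are done.

Otherwise $\log(1+p/m^2)=\Psi/m\le n$. For large $C_1$, Bernstein's inequality gives $P(|\bar\xi_j^1-r_j|\ge\tau/2)\le2m^2/p$. Hence
$$E|\mathcal I|\le4\|r\|^2/\tau^2+2m^2\le Cn\|r\|^2+2m^2.$$
It follows that $E\sqrt{|\mathcal I|}/n\le C(\|r\|^2+\Psi/n)$. ∎

### A.4. Proof of Theorem 2

The constraint in Step 2 of the algorithm is always feasible, since a least squares solution satisfies it.

(a) Condition on $\mathcal D_0$. Put $\Delta_l=\hat\beta_l-\beta_l$, and let $r_l$ be the mean of the vector $\xi$ in Step 3. Then
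$$\Sigma\Delta_l=-r_l+E\{x(\phi_l[\hat\beta]-\phi_l[\beta])\}. \tag{13}$$
By Lemma 1, the support $J_l$ of $\Delta_l$ has at most $2m$ elements. By Lemma 2(a), with probability at least $1-q$ we have $\|(r_l)_{J_l}\|\le\sqrt{2^l/q}\,\hat\rho_l$ for all $l\le n$.

Multiply (13) by $\Delta_l^T$. The Cauchy–Schwarz inequality, the Lipschitz property of the sine and $\|\Delta_l\|\le\sqrt\kappa\|\Delta_l\|_\Sigma$ give
$$\|\Delta_l\|_\Sigma\le\sqrt\kappa\,\|(r_l)_{J_l}\|+\sum_{i<l}|a_{li}|\,\|\Delta_i\|_\Sigma.$$
By induction, $\|\Delta_l\|\le\sqrt\kappa\|\Delta_l\|_\Sigma\le T_l$. Every rejected $j$ then has $\beta_{lj}\ne0$ for some $l$, so it belongs to $\mathcal{MB}$.

(b) Since $\Psi\ge c\log(2p)$, we have $\lambda_l\to0$ and $\lambda_{l-1}=o(\lambda_l)$ for each fixed $l$. Let $\hat\Sigma=\hat Exx^T$. By Bernstein's inequality, the largest entries of $\hat\Sigma-\Sigma$ and of $\hat E\{x(\phi_l[\beta]-\beta_l^Tx)\}$ are $O_P(\lambda_0)$ in absolute value.

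We prove by induction that $\delta_l=\tilde\beta_l-\beta_l$ satisfies $\|\delta_l\|+\|\delta_l\|_{\hat\Sigma}=O_P(\lambda_l)$. At $a=\beta_l$, the left side of the constraint in Step 2 is at most
$$O_P(\lambda_0)+\max_j\hat\Sigma_{jj}^{1/2}\sum_{i<l}|a_{li}|\,\|\delta_i\|_{\hat\Sigma}=O_P(\lambda_{l-1}).$$
So $\beta_l$ is feasible with probability tending to one. On that event, $\|\hat\Sigma\delta_l\|_\infty\le2\lambda_l$ and $\|\tilde\beta_l\|_1\le\|\beta_l\|_1$. As $\beta_l$ is $k$-sparse, the latter gives $\|\delta_l\|_1\le2\sqrt k\|\delta_l\|$. Therefore
$$\{\kappa^{-1}-o_P(1)\}\|\delta_l\|^2\le\|\delta_l\|_{\hat\Sigma}^2\le4\sqrt k\,\lambda_l\|\delta_l\|,$$
which completes the induction.

The vector $\beta_l$ belongs to the set onto which $\tilde\beta_l$ is projected, so $\|\Delta_l\|\le2\|\delta_l\|=o_P(1)$. Equation (13) gives $\|r_l\|=o_P(1)$. Lemma 2(b) then gives $\hat\rho_l=o_P(1)$, and hence $T_l=o_P(1)$. This proves the first claim.

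Under $P_p$, each $\beta_l$ is a fixed vector of $\mathbb R^k$ padded with zeros. Finitely many of them span $S_\infty$, which proves the second claim. ∎

### A.5. Proof of Theorem 3

(a) We use two small perturbations whose product cancels the signal, as in [3]. Take $v$ as in Lemma A.2 on the last $N=p-2$ coordinates, with $m_0=\lceil m_*/4\rceil$. Then $\Psi_0\ge\Psi/8$. Put
$$\beta=(e_1+\sqrt\mu\,v)/2,\qquad\zeta=\mu e_1-\sqrt\mu\,v.$$
Under $Q_v$, let $y$ be uniform on $\{-1,1\}$ and
$$x\mid y\sim N\big(y\beta,\ I-\beta\beta^T+y(\zeta e_2^T+e_2\zeta^T)\big).$$

The vectors $\beta,\zeta,e_2$ are mutually orthogonal. The conditional covariance thus has $\beta$ as an eigenvector, and its eigenvalues lie in $[1/2,3/2]$. So (8) holds for $S=\operatorname{span}(\beta)$. Also $\operatorname{Cov}(x)=I$ and $\mathbf B=(-\beta/2,\beta/2)$. Lemma A.1 applies with absolute constants. Since the second coordinate of $\beta$ is zero, a level-$q$ test rejects with probability at most $q$ under every $Q_v$.

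The law of $(x_1,x_2,y)$ under $Q_v$ is the same as under $P_p^\mu$. Given these variables, $v^Tx$ is $N(\bar t,1-\sigma^2)$, and the other padding directions are independent standard Gaussians. Changing the sign of $x_2$ shows that $\sigma^2$ is the same in both classes. Gaussian regression, with $\operatorname{Cov}(w\mid y)\succeq I/2$, gives
$$\sigma^2=E\bar t^2\le\mu/4+2(\mu/16+\mu)\le3\mu.$$
By Mehler's formula, the left side of (9) equals
$$(1-\sigma^4\rho^2)^{-1/2}\exp\Big(\frac{\rho\bar t^2}{1+\sigma^2\rho}\Big)\le e^{\rho(\sigma^2+\bar t^2)}.$$
Thus $ED\le6\mu$, and Lemma A.2 bounds the power by $q+C(n\mu/\Psi)^{1/3}$.

The case $\mu=0$ shows that the test rejects with probability at most $q$ under $P_p^0$. Moreover
$$\mathrm{KL}(P_p^\mu\,\|\,P_p^0)=-\tfrac12\log(1-4\mu^2/3)\le\mu^2.$$
By Pinsker's inequality, the power is also at most $q+\mu\sqrt n$. If $\mu\le c\mu_*$ with $c$ small, one of the two bounds is at most $2q$.

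(b) Let $\varsigma=\operatorname{sign}(y)$, $\beta=E(\varsigma x)$ and $\gamma=E(\varsigma x_2x)$. Subscripts now denote coordinates. Under a law in $\mathcal L_m$, identity (11) places both $\beta$ and $E(x\,\varsigma\beta^Tx)$ in the central subspace. If $\mathcal H_2$ holds, the second coordinate of the latter vector is $\beta^T\gamma=0$. Hence
$$\beta_1\gamma_1\le\|\beta_J\|\,\|\gamma_J\|,\qquad J=\mathcal{MB}\setminus\{1\}.$$

Compute $\hat\rho$ and $\hat\rho'$ by (7) from the vectors $\varsigma x$ and $\varsigma x_2x$, with their first coordinates set to zero. Let $\hat\beta_1,\hat\gamma_1$ be the sample means of $\varsigma x_1$ and $\varsigma x_2x_1$. By Chebyshev's inequality, there is $C_q$ such that $|\hat\beta_1\hat\gamma_1-\beta_1\gamma_1|\le C_qn^{-1/2}$ with probability at least $1-q/3$ under Assumption 1. Reject when
$$\hat\beta_1\hat\gamma_1>3\hat\rho\hat\rho'/q+C_qn^{-1/2}.$$
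Lemma 2(a), with $\alpha=q/3$, shows that this test has level $q$.

Under $P_p^\mu$ we have $\beta=e_1/2$ and $\gamma=\mu e_1$. If $C\mu_*\le\mu\le1/8$ with $C\ge1$, then $\Psi\le n$, and Lemma 2(b) gives $E\hat\rho\hat\rho'\le C'\Psi/n$. Since $\beta_1\gamma_1=\mu/2$, Markov's inequality gives power at least $1-q$ when $C$ is large. ∎
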